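\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Singular optimal controls at the ends of a vortex line for the Ginzburg-Landau system in superconductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Botelho and Pandini Barros proved that a boundary control problem for the three-dimensional Ginzburg-Landau system has an optimal control in $L^2$. We show that such a control need not be continuous. On a ball with two shallow conical dents, with a uniform applied field and a suitable smooth target, the optimal control is unique up to a constant phase, is discontinuous, and has no Lagrange multipliers in the energy space. On the ball itself, one linear target gives an optimal control which is Lipschitz but not differentiable. For an affine target, every H\"older seminorm of every optimal control is at least exponentially large in the weight of the control. The examples concern weak solutions near the onset of superconductivity, with a large Ginzburg-Landau parameter, a large control weight and a small gradient weight. The singularities are caused by conservation of charge at the points where a vortex line meets the boundary.
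\end{abstract}

\section{Introduction}

This article constructs examples which limit the regularity of optimal boundary controls in superconductivity. We begin with the model. A sample $\Omega\subset\R^3$, with Lipschitz boundary $\Gamma$, lies compactly inside a bounded convex set $\Omega_1$ and is exposed to a field $\B_0$. It is described by an order parameter $\phi$ and a magnetic potential $\A$, with energy
\[
E(\phi,\A)=\int_\Omega\Big(\frac12|\nabla_\A\phi|^2+\frac14|\phi|^4-\frac\beta2|\phi|^2\Big)dx+\frac1{2\sigma}\int_{\Omega_1}|\curl\A-\B_0|^2dx .
\]
Here $\nabla_\A=\nabla-i\A$, and $\sigma>0$ is proportional to the inverse square of the Ginzburg-Landau parameter. With a complex control $u$ on the boundary, and with $\jj=\im(\bar\phi\,\nabla_\A\phi)$ extended by zero, the Ginzburg-Landau equations are
\begin{equation}\label{gl1}
\left\{\begin{array}{ll}
-\nabla_\A^2\phi+|\phi|^2\phi-\beta\phi=0,&\text{in }\Omega,\\[3pt]
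i\,\n\cdot\nabla_\A\phi=u,&\text{on }\Gamma,
\end{array}\right.
\end{equation}
and
\begin{equation}\label{gl2}
\left\{\begin{array}{ll}
\curl(\curl\A-\B_0)=\sigma\jj,\quad \dv\A=0,&\text{in }\Omega_1,\\[3pt]
\A\cdot\n=0,&\text{on }\partial\Omega_1 .
\end{array}\right.
\end{equation}
Botelho and Pandini Barros \cite{BP} proved that the cost
\[
J(\phi,\A,u)=\frac\eps2\|\nabla\phi\|_{0,2,\Omega}^2+K_1\big\||\phi|^2-|\phi_d|^2\big\|_{0,2,\Omega}^2+K_2\|u\|_{0,2,\Gamma}^2
\]
attains its minimum among the solutions with $u\in L^2(\Gamma;\C)$. We have taken $\hbar=2m=2e/c=1$ in their system and absorbed their coefficient $\alpha$ by rescaling $\phi$, so that $\sigma=4\pi/\alpha$.

For the scalar Ginzburg-Landau equation much more than existence is known. Gunzburger, Hou and Svobodny \cite{GHS} justified Lagrange multipliers for Neumann control, studied the regularity of the optimality system, and deduced optimal finite element estimates. For semilinear problems with mixed pointwise constraints on the control and the state, Lipschitz continuity of optimal controls is proved in \cite{RT,NTGH}, when the constraints depend on the control in a non-degenerate way.

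We show that for the coupled system the theorem of \cite{BP} cannot be improved in these directions. Under its hypotheses there may be no continuous optimal control and no multipliers in the energy space (Theorem \ref{A}). On a ball with analytic data there may be no differentiable optimal control (Theorem \ref{B}), and no H\"older estimate polynomial in $K_2$ is possible (Theorem \ref{C}). These are statements about global minimizers, for $\beta$ just above the onset of superconductivity and small $\sigma$, $\eps$, $1/K_2$. We know of no earlier examples of this kind for the Ginzburg-Landau system.

The mechanism is as follows. By (\ref{gl2}), no current crosses $\Gamma$. As in de Gennes' boundary condition \cite{dG}, this forces $u$ to be a real multiple of $i\phi$ wherever $\phi\ne0$. The optimal control is therefore the projection of an adjoint state onto the line $i\R\phi$, and this line rotates around the end of a vortex.

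\section{Non-regularity results for the optimal control problem}

Let $(r,\theta,x_3)$ be cylindrical coordinates and let $z=x_1+ix_2$. Throughout,
\[
\Omega_1=\{|x|<2\},\qquad \omega=\tfrac{10}3,\qquad \F=\omega(-x_2,x_1,0),\qquad \B_0=\curl\F=(0,0,\tfrac{20}3),
\]
and, for a small $\tau\ge0$,
\[
\Omega=\{x:\ |x|<1,\ |x_3|<1-\tau^2+\tau r\}.
\]
For $\tau=0$ this is the unit ball. For $\tau>0$ it has conical dents of slope $\tau$ at the poles $x^\pm=(0,0,\pm(1-\tau^2))$. Let $H=-\nabla_\F^2$ be the magnetic Neumann Laplacian on $\Omega$, and let $\mu$ be its lowest eigenvalue. Dividing $J$ by $K_1$, we take $K_1=1$.

Complex function spaces are regarded as real spaces, with $\langle a,b\rangle=\re(\bar ab)$. Put
\[
v=-iu,\qquad V=\{\A\in H^1(\Omega_1;\R^3):\ \dv\A=0,\ \A\cdot\n=0\text{ on }\partial\Omega_1\}.
\]
The admissible set $\mathcal C$ consists of the triples $(\phi,\A,u)\in H^1(\Omega;\C)\times V\times L^2(\Gamma;\C)$ such that
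\begin{align}
\int_\Omega\langle\nabla_\A\phi,\nabla_\A\psi\rangle+(|\phi|^2-\beta)\langle\phi,\psi\rangle&=\int_\Gamma\langle v,\psi\rangle,&&\forall\psi\in H^1(\Omega;\C),\label{w1}\\
\int_{\Omega_1}(\curl\A-\B_0)\cdot\curl\Z&=\sigma\int_\Omega\jj\cdot\Z,&&\forall\Z\in H^1(\Omega_1;\R^3).\label{w2}
\end{align}
Equation (\ref{w2}) is the Euler-Lagrange equation of $E$ in $\A$. It includes the natural conditions which exclude surface currents on $\Gamma$ and $\partial\Omega_1$. These are not displayed in \cite{BP}, but they are used there when the equation is tested with $\A$ itself.

Our main results are the following three theorems. In each of them, \emph{in the weak coupling regime} means: there is $\beta_0>0$ such that for every $\beta\in(\mu,\mu+\beta_0)$ there is $\delta_0>0$ for which the statement holds whenever $\sigma,\eps,1/K_2\in(0,\delta_0)$.

\begin{thm}\label{A}
Fix a sufficiently small $\tau>0$. In the weak coupling regime there is a positive target $\phi_d\in C^\infty(\overline\Omega)$, depending on the parameters, with the following properties.
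\begin{enumerate}
\item The minimizer $(\phi_0,\A_0,u_0)$ of $J$ on $\mathcal C$ is unique up to a constant phase in $(\phi_0,u_0)$.
\item The control $u_0$ is bounded, and continuous away from $x^\pm$. It has no continuous representative on $\Gamma$, and $u_0\notin H^1(\Gamma)$.
\item There are no Lagrange multipliers $(\psi,\Z)\in H^1(\Omega;\C)\times H^1(\Omega_1;\R^3)$ for the constraints (\ref{w1}), (\ref{w2}), with the cost $J$ given multiplier one.
\end{enumerate}
\end{thm}

\begin{thm}\label{B}
Let $\Omega$ be the unit ball and $\phi_d=x_1$. In the weak coupling regime the minimizer is unique up to a constant phase. Its control is Lipschitz on $\Gamma$ and is not differentiable at the poles.
\end{thm}

\begin{thm}\label{C}
Let $\Omega$ be the unit ball and $\phi_d=1+x_1$. In the weak coupling regime there is a point $y\in\Gamma$ such that every optimal control satisfies $\|u_0\|_{0,2,\Gamma}\le C/K_2$ and
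\begin{equation}\label{osc}
\inf_{a\in\C}\|u_0-a\|_{0,2,\Gamma\cap B(y,R)}\ge\frac{cR}{K_2}\qquad\text{whenever }e^{-cK_2}\le R\le c .
\end{equation}
Here $c,C>0$ depend only on $\beta$. In particular, for every $\gamma\in(0,1]$, the possibly infinite H\"older seminorm of $u_0$ satisfies
\[
[u_0]_{C^{0,\gamma}(\Gamma)}\ge\frac c{2K_2}\,e^{c\gamma K_2}.
\]
\end{thm}

We first collect linear estimates and find an uncontrolled state with one vortex line. We then give a criterion for global optimality, and apply it three times.

Below, $\delta=1/K_2$, $w=|\phi_d|^2$, $d(x)=\min_\pm|x-x^\pm|$, and $\|\cdot\|_p$ is the norm of $L^p(\Gamma)$. Constants $c,C$ may depend on $\tau$, $\beta$ and the family of targets, but not on $\sigma,\eps,\delta$.

\subsection{Estimates for the Neumann problem}

Let $N(f,g)\in H^1=H^1(\Omega;\C)$ solve $-\Delta\psi+\psi=f$, $\partial_\n\psi=g$, and write $Ng=N(0,g)$. We use three spaces $X\subset W\subset Y$. The largest is $Y=H^{3/2}(\Omega)\subset W^{1,3}(\Omega)$. Its elements, and their traces, lie in every $L^p$ with $p<\infty$.

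For $\tau=0$, set $\nu=1$, $p_0=3$ and
\[
W=Y\cap W^{1,4}(\Omega)\subset C^{0,1/4}(\overline\Omega),\qquad X=Y\cap C^{1,1/4}(\overline\Omega).
\]

For $\tau>0$, the domain near $x^\pm$ is a cone over a spherical cap of opening $\vartheta_0>\pi/2$. On this cap, Green's formula gives
\[
\int\big(|\nabla_{S^2}x_1|^2-2x_1^2\big)=\pi\sin^2\vartheta_0\cos\vartheta_0<0 .
\]
The Neumann spectrum of the hemisphere is $0,2,2,6,\dots$. Hence, for small $\tau$, the first positive Neumann eigenvalue of the cap is $\nu(\nu+1)$ with $0<\nu<1$. It has an eigenfunction $\Theta(\vartheta)e^{i\theta}$ with $c\vartheta\le\Theta\le C\vartheta$.

Fix $p_0\in(2,3)$ with $p_0\nu<2$. On a Lipschitz domain, $N$ maps $L^2(\Omega)\times L^{p_0}(\Gamma)$ into $C^{0,\gamma_0}(\overline\Omega)$ for some $\gamma_0>0$, by De Giorgi's theory \cite{Ni}. For $\tau>0$ we set
\[
W=Y\cap C^{0,\gamma_0}(\overline\Omega),\qquad
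X=\Big\{\psi\in W:\ \max_\pm\sup_x\frac{|\psi(x)-\psi(x^\pm)|}{|x-x^\pm|^\nu}<\infty\Big\},
\]
with the natural norms.

\begin{lem}\label{neu}
The operator $N$ is bounded
\begin{enumerate}
\item from $L^2(\Omega)\times L^2(\Gamma)$ to $Y$, and from $L^3(\Omega)\times L^{p_0}(\Gamma)$ to $W$;
\item from $L^4(\Omega)\times C^{0,1/4}(\Gamma)$ to $X$, if $\tau=0$;
\item from $L^3(\Omega)\times L^p(\Gamma)$ to $X$, if $\tau>0$, $p\ge3$ and $1-2/p>\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
The bound in $Y$ is the theorem of Jerison and Kenig \cite{JK1,JK2}. The rest of items 1 and 2 follows from the H\"older estimate just quoted and, on the ball, from the standard $L^p$ and Schauder estimates.

For item 3, let $\psi=N(f,g)$ with data of norm at most one. For small $R$, let $D_R=\Omega\cap B(x^\pm,R)$. Let $h$ be harmonic in $D_R$, equal to $\psi$ on the spherical part of $\partial D_R$, with zero normal derivative on the conical part. The scale invariant Sobolev and trace inequalities give
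\[
\|\nabla(\psi-h)\|_{L^2(D_R)}\le C\big(\|f-\psi\|_{L^{6/5}(D_R)}+\|g\|_{L^{4/3}(\Gamma\cap\partial D_R)}\big)\le CR^{3/2-2/p}.
\]
Separation of variables and the Dirichlet principle give
\[
\|\nabla h\|_{L^2(D_{R/2})}\le2^{-1/2-\nu}\|\nabla h\|_{L^2(D_R)}\le2^{-1/2-\nu}\|\nabla\psi\|_{L^2(D_R)} .
\]
Thus $\mathcal E(R)=R^{-1/2-\nu}\|\nabla\psi\|_{L^2(D_R)}$ satisfies $\mathcal E(R/2)\le\mathcal E(R)+CR^{1-2/p-\nu}$, and so it is bounded. The local boundedness estimate for $\psi$ minus its mean, with Poincar\'e's inequality, now gives
\[
\operatorname*{osc}_{D_{R/2}}\psi\le C\big(R^{-1/2}\|\nabla\psi\|_{L^2(D_R)}+R^{1-2/p}\big)\le CR^\nu .\qedhere
\]
\end{proof}

\subsection{A state with one vortex line}

We say that $g(r,x_3)e^{im\theta}$ belongs to the mode $m$. Since $\F\cdot\n=0$ on $\Gamma$, the operator $H$ acts on this mode as $H_m=-\Delta+(m/r-\omega r)^2$, with the ordinary Neumann condition. Let $\mu_m$ be the lowest eigenvalue of $H_m$. Strong fields in the ball are studied in \cite{FP}, but we need a moderate field, for which we compute directly.

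\begin{lem}\label{spec}
For small $\tau\ge0$ we have $\mu_1<7/2<\inf_{m\ne1}\mu_m$.
\end{lem}

\begin{proof}
The domain $\Omega$ is the image of the ball under a map which commutes with rotations about the axis and differs from the identity by $O(\tau)$ in Lipschitz norm. It therefore suffices to take $\tau=0$.

The Neumann eigenvalues of $-\Delta$ on spherical harmonics of degree $l$ are the squares of the critical points of the spherical Bessel function $j_l$. The first positive ones are $4.493\ldots$, $2.081\ldots$, $3.342\ldots$, $4.514\ldots$, $5.646\ldots$ for $l=0,\dots,4$, and they increase with $l\ge1$. The second one for $l=2$ is $7.289\ldots$.

For $m=1$, the trial function $r-r^3/2$ gives
\[
\mu_1\le\tfrac{51}{11}-2\omega+\tfrac{60}{121}\omega^2<3.48 .
\]

For $m=0$, write $\omega^2r^2=\frac25\omega^2+U_0+U_2$, where
\[
U_0=\tfrac23\omega^2(|x|^2-\tfrac35),\qquad U_2=\tfrac13\omega^2(r^2-2x_3^2).
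\]
These have mean zero, angular degrees $0$ and $2$, and mean squares $\frac{16}{525}\omega^4$ and $\frac4{105}\omega^4$. Evaluate the form of $H_0-7/2$ at $a+g$, with $a$ constant and $g$ of mean zero, and drop the term $\int\omega^2r^2g^2$. The operator $-\Delta-7/2$ is positive on functions of mean zero. Minimizing over $g$ leaves at least
\[
a^2|\Omega|\Big[\frac25\omega^2-\frac72-\omega^4\Big(\frac{16/525}{20-7/2}+\frac{4/105}{11-7/2}\Big)\Big]\ge0.08\,a^2|\Omega| .
\]
Hence $\mu_0>7/2$. Also $\mu_m\ge\mu_0$ for $m<0$.

For $m=2$, the ground state is even in $x_3$. On even functions the second eigenvalue of $M=H_2+4\omega=-\Delta+4/r^2+\omega^2r^2$ exceeds $31$. The function $g=r^2(2-|x|^2)$ satisfies the Neumann condition, and $Mg=14r^2+\omega^2r^2g$. Integration in $L^2(\Omega)$ gives
\begin{align*}
M_1&=\frac{(Mg,g)}{(g,g)}=\frac{1694}{151}+\frac{1218}{1963}\omega^2=18.112\ldots,\\
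M_2&=\frac{(Mg,Mg)}{(g,g)}=\frac{19404}{151}+\frac{2184}{151}\omega^2+\frac{4208}{9815}\omega^4=342.139\ldots.
\end{align*}
By Temple's inequality \cite[Theorem XIII.5]{RS}, $\mu_2+4\omega\ge M_1-(M_2-M_1^2)/(31-M_1)>17$. Thus $\mu_2>11/3$.

For $m\ge3$, we use $-\Delta+4/r^2\ge11$ and the arithmetic-geometric mean inequality to get
\[
\mu_m\ge11+2\omega\big(\sqrt{m^2-4}-m\big)\ge11+2\omega(\sqrt5-3)>5 .\qedhere
\]
\end{proof}

It follows that $\mu=\mu_1$ is simple. Its normalized eigenfunction is $\varphi=f_1e^{i\theta}$, with $f_1\ge0$ even in $x_3$. For $m\ne1$ put $\mathcal G_m=(H_m-\mu)^{-1}$. We record some consequences of the maximum principle.

Since $H_m-\mu>0$, non-negative interior or Neumann data give a non-negative solution. If the data are not zero, the weak Harnack inequality, which holds up to $\Gamma$ by flattening and reflection, makes the solution positive on $\overline\Omega\cap\{r>0\}$. For $m=0$ it is positive on all of $\overline\Omega$. Likewise $f_1>0$ on $\overline\Omega\cap\{r>0\}$.

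If $|m|=1$, division by $r$ turns $-\Delta+r^{-2}$ into the Laplacian of $\R^4\times\R$, with $r$ the radius in $\R^4$. Hence $f_1/r>0$ in $\Omega$. On the ball the quotient satisfies the condition $\partial_\n g+g=0$, so Hopf's lemma gives
\begin{equation}\label{hopf}
f_1/r>0,\qquad \mathcal G_{-1}(r^2f_1)/r>0\qquad\text{on }\overline\Omega,\text{ if }\tau=0 .
\end{equation}
If $\tau>0$, then $(-\Delta+r^{-2})f_1=(\mu+2\omega-\omega^2r^2)f_1\ge0$ in a small cone $D_R$. The function $c\,d^\nu\Theta$ solves the homogeneous equation there and, for small $c$, lies below $f_1$ on the spherical part of $\partial D_R$. By comparison it lies below $f_1$ in $D_R$. In both cases,
\begin{equation}\label{low}
f_1\ge c\,d^\nu\quad\text{on }\Gamma .
\end{equation}

We denote by $\psi^\perp$ the function $\psi$ with its component in the mode $1$ removed.

\begin{lem}\label{base}
Let $\beta-\mu>0$ be small.
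\begin{enumerate}
\item The solutions in $H^1$ of $H\phi+|\phi|^2\phi=\beta\phi$ are $0$ and the multiples by a constant phase of one function $\phi_*=f_*(r,x_3)e^{i\theta}$, with $f_*$ real and even in $x_3$. As $\beta\downarrow\mu$, there are numbers $t_\beta\to0^+$ with $\phi_*/t_\beta\to\varphi$ in $X$. In particular $f_*\ge c\,d^\nu$ on $\Gamma$.
\item The linearization $L\psi=(H-\beta+2|\phi_*|^2)\psi+\phi_*^2\bar\psi$ is non-negative, with kernel $i\R\phi_*$.
\item The operator $L$ commutes with $\psi\mapsto\psi^\perp$. On data without mode $1$, $L^{-1}\to(H-\mu)^{-1}$ as $\beta\downarrow\mu$, in the norm of operators from $L^\infty(\Omega)$ to $X$. If $\tau>0$, the same holds for Neumann data in $L^\infty(\Gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
This is the usual bifurcation from the normal state; compare \cite{BPT}. A solution satisfies $\int|\phi|^4\le(\beta-\mu)\int|\phi|^2$, so it is small in $L^2$, and then in $H^1$. After a change of phase, $\phi=t\varphi+\zeta$ with $t\ge0$ and $\int\bar\varphi\zeta=0$.

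The implicit function theorem solves the equation orthogonal to $\varphi$ uniquely. The solution $\zeta(t,\beta)=O(t^3)$ is analytic, is odd in $t$, and has the symmetries of $\varphi$. The remaining equation is
\[
t\Big(\mu-\beta+t^2\int f_1^4+O(t^4)\Big)=0,
\]
which has exactly one small positive root $t_\beta$. Thus $\phi_*/t_\beta\to\varphi$ in $H^1$. Applying Lemma \ref{neu} to the equation gives convergence in $Y$, then in $W$, then in $X$. Both functions vanish at the poles, so the lower bound follows from (\ref{low}).

The operator $H-\beta+|\phi_*|^2$ annihilates $\phi_*$ and has a positive second eigenvalue. Hence it is non-negative with kernel $\C\phi_*$. The form of $L$ is the form of this operator plus $2\int\langle\phi_*,\psi\rangle^2$, which proves item 2.

Finally, $\psi\mapsto\phi_*^2\bar\psi$ sends the mode $m$ to the mode $2-m$, so $L$ commutes with $\perp$. By Lemmas \ref{neu} and \ref{spec}, $(H-\mu)^{-1}$ is bounded between the spaces in item 3. The difference $L-(H-\mu)$ tends to zero as an operator on $L^\infty(\Omega)$, and a Neumann series completes the proof.
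\end{proof}

\subsection{A criterion for global optimality}

We start with conservation of charge.

\begin{lem}\label{charge}
Suppose that (\ref{w1}) holds and that (\ref{w2}) holds for all $\Z\in V$. Then (\ref{w2}) holds for all $\Z\in H^1(\Omega_1;\R^3)$ if and only if
\begin{equation}\label{con}
\im(\bar\phi\,v)=0\quad\text{a.e. on }\Gamma .
\end{equation}
\end{lem}

\begin{proof}
We have $H^1(\Omega_1;\R^3)=V+\nabla H^2(\Omega_1)$. For $\Z=\nabla\chi$, equation (\ref{w2}) says that $\int_\Omega\jj\cdot\nabla\chi=0$. By density we may take $\chi$ smooth. Testing (\ref{w1}) with $i\chi\phi$ gives $\int_\Omega\jj\cdot\nabla\chi=\int_\Gamma\chi\im(\bar\phi v)$.
\end{proof}

By the Friedrichs inequality, $\|\curl\cdot\|_{0,2,\Omega_1}$ is an equivalent norm on $V$. So for each $\phi\in H^1$ exactly one $\A=\A_\sigma(\phi)\in V$ satisfies (\ref{w2}) for all $\Z\in V$, namely the minimizer of $E(\phi,\cdot)$. With this $\A$, define
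\[
T_\sigma(\phi)=N\Big((1+\beta-|\phi|^2-|\A|^2)\phi-2i\A\cdot\nabla\phi,\ \ i(\A\cdot\n)\phi\Big).
\]
Then $(\phi,\A,iv)\in\mathcal C$ if and only if $\A=\A_\sigma(\phi)$, $\phi=T_\sigma(\phi)+Nv$, and (\ref{con}) holds. Moreover $\phi-T_\sigma(\phi)$ is the $H^1$ gradient of the phase invariant functional $E(\phi,\A_\sigma(\phi))$. It is therefore orthogonal to $i\phi$, and $T_\sigma'(\phi)$ is self-adjoint in $H^1$.

The linear equation for $\A_\sigma(\phi)$ shows that it is smooth in $(\sigma,\phi)\in\R\times H^1$ near $(0,\phi_*)$, and equal to $\F$ at $\sigma=0$. If $\phi\in Y$, then $\jj\in L^2$, and $-\Delta(\A-\F)$ is the Helmholtz projection of $\sigma\jj$. By interior regularity in $\Omega_1$, the potential is then a smooth function of $(\sigma,\phi)$ with values in $C^{0,1/2}(\overline\Omega)$. By Lemma \ref{neu}, $T_\sigma(\phi)$ is smooth near $(0,\phi_*)$, jointly with $\sigma$, as a map
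\begin{equation}\label{gain}
H^1\to H^1,\qquad Y\to W,\qquad W\to X .
\end{equation}

To fix the phase, let $\xi=N(i\phi_*,0)\in X$, and let $\Pi$ be the orthogonal projection of $H^1$ onto
\[
\Sigma=\{\psi:\ (\xi,\psi)_{H^1}=0\}=\Big\{\psi:\ \im\int_\Omega\bar\phi_*\psi=0\Big\}.
\]
By Lemma \ref{base} and the Fredholm alternative, $I-\Pi T_0'(\phi_*)$ is invertible on $H^1$. Since $T_0'(\phi_*)$ also maps $H^1$ to $Y$, (\ref{gain}) shows that it is invertible on $Y$, $W$ and $X$ as well. The implicit function theorem, in $H^1$, $Y$ and $W$, gives a solution $\phi=S(v)$ of
\begin{equation}\label{state}
\phi=\Pi\big(T_\sigma(\phi)+Nv\big),
\end{equation}
unique in a fixed $H^1$ neighborhood of $\phi_*$. It is defined for small $\sigma$ and for $v$ in a fixed small ball $\mathcal B$ about $0$ in $L^2(\Gamma)$. The map $S:\mathcal B\to Y$ and its first two derivatives are bounded uniformly in $\sigma$.

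If $\phi=S(v)$ satisfies (\ref{con}), then $(\phi,\A_\sigma(\phi),iv)\in\mathcal C$. Indeed, $\phi-T_\sigma(\phi)-Nv=t\xi$ for some real $t$, and pairing with $i\phi$ gives $t=0$. We call such $v\in\mathcal B$ \emph{feasible}. In particular $v=0$ is feasible. By uniqueness and rotational symmetry, $S(0)$ belongs to the mode $1$, so it vanishes at the poles.

Let $S_*$ denote $S'(0)$ at $\sigma=0$. For small $\sigma$ and $\|v\|_3$ we have
\begin{align}
\|S(v)-\phi_*-Nv\|_X&\le C(\sigma+\|v\|_3),\label{S1}\\
\|S(v)-S(0)-S_*v\|_W&\le C(\sigma+\|v\|_3)\|v\|_3 .\label{S2}
\end{align}
To see this, note that smoothness in $W$ gives (\ref{S2}) and $\|S(v)-\phi_*\|_W\le C(\sigma+\|v\|_3)$. Inserting the latter in (\ref{state}) and using (\ref{gain}) gives (\ref{S1}).

Next we define the adjoint state. We have $\frac\delta2J=\frac12\|v\|_2^2+\delta G(\phi)$, where
\[
G(\phi)=\tfrac12\big\||\phi|^2-w\big\|_{0,2,\Omega}^2+\tfrac\eps4\|\nabla\phi\|_{0,2,\Omega}^2 .
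\]
The $H^1$ gradient of $G$ is $\nabla G(\phi)=N\big(2(|\phi|^2-w)\phi-\frac\eps2\phi,0\big)+\frac\eps2\phi$. For $g\in L^2(\Gamma)$ and $\phi=S(v)$, let $q=Q(v,g)$ solve
\begin{equation}\label{adj}
q=\Pi\big(T_\sigma'(\phi)q-\delta\nabla G(\phi)+Ng\big).
\end{equation}
Let $\delta q_*$ be the solution for $\sigma=\eps=0$ and $v=g=0$. Then $q_*\in X$ and, for small $\sigma$ and $\|v\|_3$,
\begin{align}
\|Q(v,g)-\delta q_*-Ng\|_W&\le C\delta(\sigma+\eps+\|v\|_3)+C\|g\|_2,\label{Q1}\\
\|Q(v,g)-\delta q_*\|_X&\le C\delta(\sigma+\eps+\|v\|_3+\|Nv\|_X)+C\|Ng\|_X .\label{Q2}
\end{align}
Indeed, by (\ref{gain}), $T_\sigma'(\phi)-T_0'(\phi_*)$ has norm $O(\sigma+\|v\|_3)$ from $W$ to $X$. So $I-\Pi T_\sigma'(\phi)$ is uniformly invertible on $W$ and on $X$. Subtracting the equation for $\delta q_*$ gives (\ref{Q2}). For (\ref{Q1}), use the equation for $q-Ng$, in which $g$ enters only through $\Pi T_\sigma'(\phi)Ng+(\Pi-I)Ng$. The norm of this term in $W$ is at most $C\|Ng\|_Y\le C\|g\|_2$.

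Since $\xi$ belongs to the mode $1$, we have $Lq_*^\perp=(2w\phi_*)^\perp$. By Lemma \ref{base},
\begin{equation}\label{lim}
q_*^\perp/t_\beta\to(H-\mu)^{-1}(2w\varphi)^\perp\quad\text{in }X,\text{ as }\beta\downarrow\mu .
\end{equation}
Similarly, $\psi=(S_*v)^\perp$ solves $L\psi=0$ with $\partial_\n\psi=v^\perp$.

From now on $w$ ranges over a fixed compact subset of $C(\overline\Omega)$ consisting of non-negative, non-zero functions. Since $\int w|\varphi|^2>0$, we can take $\beta$ so close to $\mu$ that, on this set,
\begin{equation}\label{better}
\big\||\phi_*|^2-w\big\|_{0,2,\Omega}<\|w\|_{0,2,\Omega}.
\end{equation}

\begin{lem}\label{loc}
Let $\sigma,\eps,\delta$ be small. Every element of $\mathcal C$ whose cost does not exceed that of $(S(0),\A_\sigma(S(0)),0)$ is given, up to a constant phase, by a feasible $v\in\mathcal B$.
\end{lem}

\begin{proof}
Consider such elements along a sequence on which $\sigma,\eps,\delta\to0$ and $w$ converges. The bound on the cost gives $\|v\|_2^2\le C\delta$ and $\|\phi\|_{0,4,\Omega}\le C$. Testing (\ref{w1}) with $\phi$, and using $|\nabla|\phi||\le|\nabla_\A\phi|$ and the trace inequality, we bound $\|\nabla_\A\phi\|_{0,2,\Omega}$. Testing (\ref{w2}) with $\A-\F$ then gives $\|\A-\F\|_{H^1}\le C\sigma$. Hence $\phi$ is bounded in $H^1$.

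In the equation $\phi=T_\sigma(\phi)+Nv$ the data of $N$ are therefore bounded in $L^{3/2}(\Omega)\times L^2(\Gamma)$. Since $N$ is compact from this space to $H^1$, a subsequence converges strongly to a solution of $H\phi+|\phi|^2\phi=\beta\phi$. By (\ref{better}) and the bound on the cost, the limit is not zero.

Choose the phases so that $\int\bar\phi_*\phi>0$. By Lemma \ref{base}, $\phi\to\phi_*$. Since $\phi\in\Sigma$, it solves (\ref{state}), and eventually $\phi=S(v)$ by uniqueness.
\end{proof}

For fixed parameters, the same bounds and compactness apply to a minimizing sequence, and recover the existence theorem of \cite{BP} in the present setting.

For a real function $\lambda$ on $\Gamma$, let $\|\lambda\|_*$ be the norm of multiplication by $\lambda$ from $Y$ to $L^2(\Gamma)$. By H\"older's inequality, $\|\lambda\|_*\le C\|\lambda\|_{p_0}$. The next lemma uses the classical idea of proving optimality by convexity of a Lagrangian, as in \cite{Ma}. It needs no constraint qualification.

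\begin{lem}\label{cert}
Let $\sigma,\eps,\delta$ and $\|\lambda\|_*$ be small, and define on $\mathcal B$
\[
\mathcal L(v)=\frac12\|v\|_2^2+\delta G(S(v))+\int_\Gamma\lambda\im\big(\overline{S(v)}\,v\big).
\]
Suppose that $v_0\in\mathcal B\cap L^\infty(\Gamma)$ satisfies
\begin{equation}\label{kkt}
v_0+i\lambda S(v_0)=Q(v_0,i\lambda v_0)\quad\text{on }\Gamma .
\end{equation}
Then
\begin{equation}\label{growth}
\tfrac14\|v-v_0\|_2^2\le\mathcal L(v)-\mathcal L(v_0)\le\|v-v_0\|_2^2,\qquad\forall v\in\mathcal B .
\end{equation}
If $v_0$ is also feasible, it gives the only minimizer of $J$ on $\mathcal C$, up to a constant phase.
\end{lem}

\begin{proof}
By the bounds on $S$, the Hessian of $\mathcal L$ differs from the identity by at most $C(\delta+\|\lambda\|_*)\le1/2$. Let $\phi=S(v_0)$, $q=Q(v_0,i\lambda v_0)$ and $\psi=S'(v_0)h$. Both $q$ and $\psi$ lie in $\Sigma$. By (\ref{state}), (\ref{adj}) and self-adjointness,
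\[
\int_\Gamma\langle h,q\rangle=\big(\psi-T_\sigma'(\phi)\psi,q\big)_{H^1}=-\delta G'(\phi)\psi+\int_\Gamma\langle i\lambda v_0,\psi\rangle .
\]
Since $\im(\bar\phi v)=\langle i\phi,v\rangle=-\langle\phi,iv\rangle$, it follows that
\[
\mathcal L'(v_0)h=\int_\Gamma\langle v_0+i\lambda\phi-q,h\rangle=0 .
\]
This proves (\ref{growth}). At feasible points $\mathcal L=\frac\delta2J$, so the last assertion follows from Lemma \ref{loc}.
\end{proof}

Where $\phi\ne0$, the equations $v+i\lambda\phi=q$ and (\ref{con}) are equivalent to
\begin{equation}\label{proj}
\lambda=\im\frac q\phi,\qquad v=P_\phi q:=\phi\,\re\frac q\phi=\frac12\Big(q+\frac\phi{\bar\phi}\,\bar q\Big).
\end{equation}

We shall solve (\ref{kkt}) by Schauder's fixed point theorem. From a pair $(\phi,q)$ in a closed convex subset of $C(\Gamma)^2$ we compute $(\lambda,v)$, and then the traces of $S(v)$ and $Q(v,i\lambda v)$. In each of the three cases these traces are bounded in a H\"older space, and $v,\lambda v\in L^2(\Gamma)$ depend continuously on $(\phi,q)$ by dominated convergence. The maps are therefore compact and continuous, and we only have to check that they preserve the set.

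The size of the set is measured by a small number $\eta>0$. It is chosen after $\beta$ and before $\sigma,\eps,\delta$. Constants in the estimates do not depend on it.

\subsection{Proof of Theorem \ref{A}}

\emph{Step 1: the targets.} We need a parameter with which to place the end of the vortex exactly at the tip of the cone. Choose a non-zero $\chi\ge0$ in $C_c^\infty(\Omega\cap\{0<r<1/2\})$, independent of $\theta$ and even in $x_3$. Put
\[
h=\frac{(H_0-\mu)\chi}{f_1},\qquad w_s=a_0+(r+sh)\cos\theta,\qquad|s|\le s_0,
\]
with $s_0$ and $a_0$ chosen below. These functions are smooth. Let $q_s$ be the function $q_*$ for $w=w_s$, and set
\[
v_s=P_{\phi_*}q_s=\tfrac12\big(q_s+e^{2i\theta}\bar q_s\big),\qquad\Lambda(s)=(S_*v_s)(x^+).
\]
All of these are affine in $s$.

Call $\psi$ symmetric if it is even in $x_3$ and $\psi(x_1,-x_2,x_3)=\overline{\psi(x)}$. By uniqueness, $S$, $S_*$ and $Q$ preserve symmetry. A continuous symmetric function has the same real value at both poles, and only its mode $0$ contributes to this value.

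By (\ref{lim}), as $\beta\downarrow\mu$,
\[
q_s^\perp/t_\beta\to\mathcal G_0\big((r+sh)f_1\big)+\mathcal G_2\big((r+sh)f_1\big)e^{2i\theta}.
\]
We have $\mathcal G_0(hf_1)=\chi$ and $\mathcal G_2(hf_1)=\chi-\zeta$, where $\zeta=\mathcal G_2((H_2-H_0)\chi)$. Since $H_2-H_0=4/r^2-4\omega>0$ for $r<1/2$, the function $\zeta$ is positive on $\Gamma\setminus\{x^\pm\}$. As $\chi=0$ on $\Gamma$, we find that $q_s(x^+)/t_\beta\to\mathcal G_0(rf_1)(x^+)>0$ and
\[
v_s^\perp/t_\beta\to\tfrac12\big(\mathcal G_0(rf_1)+\mathcal G_2(rf_1)-s\zeta\big)(1+e^{2i\theta})\quad\text{in }L^\infty(\Gamma).
\]
By Lemma \ref{base}, $\Lambda(s)/t_\beta\to\Lambda_0-s\Lambda_1$. Here $\Lambda_1$ is the value at $x^+$ of the solution of $(H_0-\mu)\psi=0$, $\partial_\n\psi=\zeta/2$, so $\Lambda_1>0$. Neither $\Lambda_0$ nor $\Lambda_1$ depends on $a_0$.

Fix $s_0>|\Lambda_0|/\Lambda_1$, and then $a_0$ so that $w_s\ge1$ on $\overline\Omega$ for $|s|\le s_0$. For $\beta$ close to $\mu$ we obtain
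\begin{equation}\label{signs}
\Lambda(-s_0)>0>\Lambda(s_0),\qquad\min_{|s|\le s_0}q_s(x^+)>0 .
\end{equation}

\emph{Step 2: the fixed point.} Let $\mathcal K$ be the closed convex set of $(\phi,q,s)\in C(\Gamma)^2\times[-s_0,s_0]$ such that $\phi,q$ are symmetric and
\[
|\phi-\phi_*|\le\eta\,d^\nu,\qquad|q-\delta q_s|\le\eta\delta .
\]
By Lemma \ref{base}, $|\phi|\ge c\,d^\nu$ and $\big|\phi/|\phi|-e^{i\theta}\big|\le C\eta$. Define $\lambda,v$ by (\ref{proj}). Then $v$ and $i\lambda v$ are symmetric, and $|\lambda|\le C\delta d^{-\nu}$. Because $p_0\nu<2$,
\begin{equation}\label{est}
\|v\|_\infty\le C\delta,\qquad\|v-\delta v_s\|_\infty\le C\eta\delta,\qquad\|\lambda\|_{p_0}\le C\delta .
\end{equation}
The last bound is the reason for the dents.

Put $m_0=S(v)(x^+)\in\R$. By (\ref{S2}) and $S(0)(x^+)=0$,
\begin{equation}\label{m0}
|m_0-\delta\Lambda(s)|\le C\delta(\eta+\sigma+\delta).
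\end{equation}
Map $(\phi,q,s)$ to $(\tilde\phi,\tilde q,\tilde s)$, where $\tilde\phi=S(v)-m_0$, $\tilde q=Q(v,i\lambda v)$ is computed with $w=w_s$, and $\tilde s$ is the point of $[-s_0,s_0]$ nearest to $s+m_0$. In particular $|\tilde s-s|\le C\delta$. By (\ref{S1}), (\ref{Q1}), (\ref{est}) and Lemma \ref{neu},
\[
|\tilde\phi-\phi_*|\le C(\sigma+\delta)d^\nu,\qquad\|\tilde q-\delta q_{\tilde s}\|_W\le C\delta(\sigma+\eps+\delta).
\]
So $\mathcal K$ is preserved for small $\sigma,\eps,\delta$, and there is a fixed point.

At a fixed point, $s=s_0$ would require $m_0\ge0$, and $s=-s_0$ would require $m_0\le0$. For small $\eta$, both contradict (\ref{signs}) and (\ref{m0}). Hence $|s|<s_0$ and $m_0=0$. Thus $\phi=S(v)$ on $\Gamma$, the control $v$ is feasible, and (\ref{kkt}) holds with $\|\lambda\|_*\le C\delta$. Lemma \ref{cert} proves item 1, with $\phi_d=\sqrt{w_s}$ and $u_0=iv$.

\emph{Step 3: the singularity.} By (\ref{proj}), $v$ is continuous away from the poles. By (\ref{est}),
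\[
\big|v/\delta-q_s(x^+)\,e^{i\theta}\cos\theta\big|\le C\eta+o(1)\quad\text{as }x\to x^+ .
\]
For small $\eta$ we therefore have, near $x^+$,
\[
|v|\ge\tfrac34\delta q_s(x^+)\ \text{ if }|\theta|<\tfrac1{10},\qquad|v|\le\tfrac14\delta q_s(x^+)\ \text{ if }|\theta-\tfrac\pi2|<\tfrac1{10}.
\]
So $v$ has no continuous representative. If $v$ were in $H^1(\Gamma)$, then $\int|\partial_\theta v|^2d\theta\ge c\delta^2$ on almost every small circle about $x^+$. This is impossible, since $\int_0dr/r=\infty$. Item 2 follows.

Finally, suppose that $(\psi,\Z)$ are multipliers. This means that $J$, minus the residuals of (\ref{w1}) and (\ref{w2}) tested with $\psi$ and $\Z$, is stationary at the minimizer. Variation in $v$ gives $\psi=-2K_2v$ on $\Gamma$.

Now vary $\phi$, and integrate by parts in the terms containing $\A_0$, $\Z$ or $\eps$. We know that $\phi_0$, $\A_0|_\Omega$ and $\partial_\n\phi_0$ are bounded, and that $\nabla\phi_0,\Delta\phi_0\in L^3(\Omega)$. Also $\psi$ and $\Z$ lie in $L^6(\Omega)$ and have traces in $L^4(\Gamma)$. The resulting equation is thus $\psi=N(f,g)$ with $f\in L^2(\Omega)$ and $g\in L^4(\Gamma)$. Hence $\psi$ is continuous on $\overline\Omega$, contradicting item 2.\qed

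\subsection{Proof of Theorem \ref{B}}

Here $w=r^2\cos^2\theta$, and the mode $-1$ of $2w\varphi$ is $\frac12r^2f_1e^{-i\theta}$. Use $z$ as a coordinate on $\Gamma$ near either pole. By (\ref{hopf}) and (\ref{lim}), for $\beta$ close to $\mu$,
\[
\phi_*=kz+o(|z|),\qquad q_*=k_1z+k_2\bar z+o(|z|),\qquad k>0,\quad k_2\ne0 .
\]
There is no constant term, because $\phi_*$ and $q_*$ are odd under $z\mapsto-z$. The maps $S$ and $Q$ preserve this oddness.

Let $\mathcal K$ be the set of odd pairs $(\phi,q)$ on $\Gamma$ with
\[
\|\phi-\phi_*\|_{C^{0,1}}\le\eta,\qquad\|q-\delta q_*\|_{C^{0,1}}\le\eta\delta .
\]
Such pairs vanish at the poles, so $c\,d\le|\phi|\le Cd$ and $|q|\le C\delta d$. Hence $|q/\phi|\le C\delta$ and $|\nabla(q/\phi)|\le C\delta/d$. The functions in (\ref{proj}) then satisfy
\[
\|\lambda\|_\infty\le C\delta,\qquad\|v\|_{C^{0,1}}\le C\delta,\qquad\|\lambda v\|_{C^{0,1}}\le C\delta^2 .
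\]
By (\ref{S1}), (\ref{Q2}) and Lemma \ref{neu},
\[
\|S(v)-\phi_*\|_X\le C(\sigma+\delta),\qquad\|Q(v,i\lambda v)-\delta q_*\|_X\le C\delta(\sigma+\eps+\delta).
\]
So $(\phi,q)\mapsto(S(v),Q(v,i\lambda v))$ has a fixed point in $\mathcal K$. By Lemma \ref{cert}, the Lipschitz function $iv$ is the control of the unique minimizer.

At the fixed point, $\phi$ and $q$ are of class $C^1$. Let $D_1$ and $\delta D_2$ be their differentials at a pole. Then
\[
v=\delta\,\Phi(z)+o(|z|),\qquad\Phi(z)=P_{D_1z}(D_2z),
\]
and $\Phi$ is homogeneous of degree one. On $|z|=1$ it differs by at most $C\eta$ from
\[
\tfrac12\big((k_1+\bar k_1)e^{i\theta}+k_2e^{-i\theta}+\bar k_2e^{3i\theta}\big).
\]
For small $\eta$ its Fourier coefficient of $e^{3i\theta}$ is not zero. Thus $\Phi$ is not real linear, and $v$ is not differentiable at the pole.\qed

\subsection{Proof of Theorem \ref{C}}

Here $w=(1+x_1)^2$, and the mode $0$ of $2w\varphi$ is $2rf_1$. The number $q_*(x^+)$ is real by symmetry. By (\ref{lim}), it is positive for $\beta$ close to $\mu$.

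The multiplier in (\ref{proj}) now grows like the inverse distance to the vortex, which is too singular for Lemma \ref{cert}. We cut it off at the scale
\[
\rho=e^{-c_0/\delta},
\]
where the small constant $c_0$ is chosen after $\eta$ and before $\sigma,\eps,\delta$.

\emph{Step 1: three estimates.} Let $0<\rho<1/e$, and let $d_0$ be the distance to any two given points of the sphere. Then
\begin{align}
\|Ng\|_{C^1(\Gamma)}&\le C\big(\|g\|_\infty\log(1/\rho)+\rho\|g\|_{C^{0,1/4}}\big),\label{L1}\\
\|Ng\|_\infty+\|g\|_2&\le C\log(1/\rho)\qquad\text{if }|g|\le(d_0+\rho)^{-1},\label{L2}\\
\|(d_0+\rho)^{-1}\|_*&\le C\log(1/\rho).\label{L3}
\end{align}
Indeed, $g\mapsto Ng|_\Gamma$ is a classical pseudodifferential operator of order $-1$. The part of its gradient at frequency $2^j$ is therefore bounded by $C\min\{\|g\|_\infty,2^{-j/4}\|g\|_{C^{0,1/4}}\}$. Splitting the sum at $2^j=\rho^{-4}$ gives (\ref{L1}), an inequality of the type used in \cite{BKM}. The kernel of the operator is $O(|x-y|^{-1})$, and integration gives (\ref{L2}).

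For (\ref{L3}), the traces of $Y$ lie in $H^1(\Gamma)$, where the two-dimensional Hardy inequality $\|\psi/(d_0\log(4/d_0))\|_2\le C\|\psi\|_{H^1(\Gamma)}$ holds. It remains to note that $d_0\log(4/d_0)\le(d_0+\rho)\log(4/\rho)$.

\emph{Step 2: a regularized fixed point.} Let $\mathcal K$ be the set of pairs on $\Gamma$ with
\[
\|\phi-\phi_*\|_{C^{0,1}}\le\eta,\qquad\|q-\delta q_*\|_\infty\le\eta\delta,\qquad\|q\|_{C^{0,1/4}}\le\delta/\rho .
\]
It contains $(\phi_*,\delta q_*)$ for small $\delta$. The smooth function $\phi_*$ vanishes on $\Gamma$ only at the poles, where its differential is $z\mapsto kz$ with $k>0$. By the Lipschitz inverse function theorem, $\phi$ has exactly two zeros $y^\pm$, with $|y^\pm-x^\pm|\le C\eta$. Moreover $|\phi|\ge c\,d_0$, where $d_0$ is the distance to $\{y^\pm\}$.

Define real functions $b,\lambda$, and a function $v$, by
\[
b+i\lambda=\frac{\bar\phi\,q}{|\phi|^2+\rho^2},\qquad v=q-i\lambda\phi .
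\]
Then
\begin{equation}\label{bl}
|b|+|\lambda|\le\frac{C\delta}{d_0+\rho},\qquad\|v\|_\infty\le C\delta,\qquad\|v\|_{C^{0,1/4}}\le\frac{C\delta}\rho .
\end{equation}
Recall that $\delta\log(1/\rho)=c_0$. From (\ref{S1}), (\ref{Q1}), (\ref{L1}), (\ref{L2}) and Lemma \ref{neu} we get
\begin{align*}
\|S(v)-\phi_*\|_{C^{0,1}(\Gamma)}&\le C(\sigma+\delta+c_0),\\
\|Q(v,i\lambda v)-\delta q_*\|_\infty&\le C\delta(\sigma+\eps+\delta+c_0),\\
\|Q(v,i\lambda v)\|_{C^{0,1/4}}&\le C\delta+C\delta^2/\rho .
\end{align*}
For small $c_0$, and then small $\sigma,\eps,\delta$, the set $\mathcal K$ is preserved. Take a fixed point, and denote its function $v$ by $v_0$. It satisfies (\ref{kkt}). By (\ref{L3}) and (\ref{bl}), $\|b\|_*+\|\lambda\|_*\le Cc_0$, so (\ref{growth}) holds.

\emph{Step 3: every optimal control is close to $v_0$.} The function $v_0$ need not be feasible. However,
\[
v_0-bS(v_0)=\frac{\rho^2q}{|\phi|^2+\rho^2},\qquad\text{so that}\qquad\|v_0-bS(v_0)\|_2\le C\delta\rho .
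\]
The map $v\mapsto bS(v)$ has Lipschitz constant at most $Cc_0\le1/2$ on $\mathcal B$. By the contraction principle it has a fixed point $v_1$ with $\|v_1-v_0\|_2\le C\delta\rho$. Since $b$ is real, $v_1$ is feasible.

Let $u_0$ be any optimal control. By Lemma \ref{loc}, after a change of phase $u_0=i\hat v$ with $\hat v$ feasible. Then $\mathcal L(\hat v)\le\mathcal L(v_1)$, and (\ref{growth}) gives
\begin{equation}\label{close}
\|\hat v-v_0\|_2\le2\|v_1-v_0\|_2\le C\delta\rho .
\end{equation}
In particular $\|u_0\|_2\le C\delta$.

\emph{Step 4: the oscillation.} Put $y=y^+$. Let $z_0$ be its coordinate and let $\theta'=\arg(z-z_0)$. On $\Gamma\cap B(y,\eta)$ we have
\[
|\phi-k(z-z_0)|\le C\eta|z-z_0|,\qquad|q-\delta q_*(x^+)|\le C\eta\delta .
\]
Also $|v_0-P_\phi q|\le|q|\rho^2/|\phi|^2$. Hence, on the part of this set where $|z-z_0|\ge\rho/\eta$,
\[
\big|v_0/\delta-q_*(x^+)\,e^{i\theta'}\cos\theta'\big|\le C\eta .
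\]
Let $\rho^{1/2}\le R\le\eta$. For small $\eta$ and $\delta$, the cap $\Gamma\cap B(y,R)$ contains two sets of area at least $cR^2$, on which $|v_0|\ge\frac34\delta q_*(x^+)$ and $|v_0|\le\frac14\delta q_*(x^+)$, respectively. So the distance in $L^2$ of the cap from $v_0$ to the constants is at least $c\delta R$.

The error in (\ref{close}) is at most $C\rho^{1/2}\delta R$, so the same bound holds for $\hat v$, with a smaller $c$. This proves (\ref{osc}). The cap has area $\pi R^2$, and the choice $R=e^{-cK_2}$ gives the bound for the H\"older seminorms.\qed

\section{Conclusion}

We have shown that the $L^2$ optimal control obtained in \cite{BP} cannot in general be chosen continuous, even for a uniform field, a smooth target and a sample arbitrarily close to a ball in the Lipschitz sense. On the ball, analytic data guarantee neither differentiability nor a H\"older bound polynomial in $K_2$. The cause is the constraint (\ref{con}), which does not depend on $\sigma>0$ and degenerates at the ends of vortex lines. Accordingly, the examples persist however large the Ginzburg-Landau parameter is.

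All three results are proved in the weak coupling regime, and the discontinuous example uses both the conical points and a tuned target. We have not decided whether the controls of Theorem \ref{C} are discontinuous or become regular below an exponentially small scale.

\end{document}
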